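# Quasi-Newton Methods in the Entropic Geometry: Optimal Rates from Gradients Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton-type methods are often run with a Hessian approximation assembled from gradients. In high-dimensional Euclidean problems, no such approximation improves the worst-case rates of accelerated gradient methods. We show that it does in the $\ell_1$ geometry. For functions whose gradient and Hessian are Lipschitz in the $\ell_1$ norm, we construct deterministic quasi-Newton methods that use only values and gradients and depend polylogarithmically on the dimension. They find an $\varepsilon$-stationary point of a nonconvex function in $\widetilde O(\varepsilon^{-5/3})$ calls. They minimize a convex function over the simplex in $\widetilde O(\varepsilon^{-1/3})$ calls, which improves the classical rate $k^{-2}$ to $k^{-3}$. Both exponents are optimal for deterministic methods. In the convex case we also determine the joint dependence on the two Lipschitz constants, up to a subpolynomial factor.

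## 1 Introduction

We consider the problem
$$\min_{x\in X} f(x),\qquad X\subseteq\mathbb R^n,\tag{1}$$
where $n$ is far larger than the number of iterations one can afford. Second-order methods solve (1) in fewer iterations than gradient methods, but a single Hessian can cost $n$ gradients. It is therefore common to replace the Hessian by a cheap approximation $H_k$.

Shestakov et al. (2025) propose a trust-region method, HAT, that combines such approximations with a Bregman regularizer. Their aim is to obtain Newton-like rates from first-order information while adapting to the geometry of the problem, and the simplex is one of their examples. Their analysis rests on two hypotheses. The first is that $\|\nabla^2f(x_k)-H_k\|$ is bounded by a power of the gradient norm, which for secant approximations is checked only numerically. The second is that the Bregman divergence is within a factor of two of a Euclidean one, which excludes the entropy.

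This leaves a basic question: *can a Hessian approximation built from gradients alone provably beat accelerated gradient methods in high dimension?* In the Euclidean geometry it cannot. Convex quadratics already require $\varepsilon^{-1/2}$ gradients (Nemirovski and Yudin, 1983), and nonconvex functions with Lipschitz Hessian require $\varepsilon^{-7/4}$ (Zhou, 2026). We show that the answer is positive when the regularizer is the entropy.

## 2 Our contribution

Let $L_1$ and $L_2$ be the Lipschitz constants of the gradient and the Hessian in the $\ell_1$ norm. On the simplex, the method of Nesterov (2005) needs $\widetilde O((L_1/\varepsilon)^{1/2})$ gradients. This is optimal if only $L_1$ is finite (Guzmán and Nemirovski, 2015). The rate $k^{-3}$ was recently obtained in terms of the *Euclidean* smoothness constant (Ouyang, 2026; Martínez-Rubio et al., 2026; Loginov et al., 2026), but that constant can be $nL_1$. Known global speedups for quasi-Newton methods also carry a power of $n$.

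We prove the following, with no assumption on the quality of a Hessian approximation.

1. For nonconvex $f$, a point with $\|\nabla f(x)\|_\infty\le\varepsilon$ can be found in $\widetilde O(\varepsilon^{-5/3})$ first-order calls.
2. For convex $f$ on the simplex and every fixed $\gamma>0$, an $\varepsilon$-minimizer can be found in
$$\widetilde O\big((L_1/\varepsilon)^{1/3}+(L_2/\varepsilon)^{2/7+\gamma}\big)$$
first-order calls. The exponent $2/7$ is the optimal one for methods with exact Hessians.
3. The exponents $5/3$, $1/3$ and $2/7$ cannot be improved by deterministic methods.

| Reference | Norm | Grad | nCVX | CVX |
|---|---|---|---|---|
| Shestakov et al. (2025) | $\ell_2$ | ✗ | $\varepsilon^{-3/2}$ | $\varepsilon^{-1/2}$ |
| Li and Lin (2023); accelerated gradient | $\ell_2$ | ✓ | $\varepsilon^{-7/4}$ | $\varepsilon^{-1/2}$ |
| Jiang et al. (2025); Jiang and Mokhtari (2023) | $\ell_2$ | ✓ | $n^{1/4}\varepsilon^{-13/8}$ | $n^{1/5}\varepsilon^{-2/5}$ |
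| Greedy coordinate descent; Nesterov (2005) | $\ell_1$ | ✓ | $\varepsilon^{-2}$ | $\varepsilon^{-1/2}$ |
| Martínez-Rubio et al. (2026), converted to $\ell_1$ | $\ell_1$ | ✓ | – | $n^{1/3}\varepsilon^{-1/3}$ |
| Contreras et al. (2024) | $\ell_1$ | ✗ | – | $\varepsilon^{-2/7}$ |
| **This paper** | $\ell_1$ | ✓ | $\varepsilon^{-5/3}$ | $\varepsilon^{-1/3}$ |

*Table 1: Oracle calls, up to logarithms, for nonconvex (nCVX) and convex (CVX) problems. Norm is the norm in which smoothness is measured. Grad means that the guarantee needs neither the Hessian nor an approximation of assumed accuracy.*

## 3 Family of related methods

### 3.1 Methods with a Hessian oracle

**Exact and inexact Hessians.** The optimal Euclidean complexity for convex problems is $\varepsilon^{-2/7}$ (Monteiro and Svaiter, 2013; Arjevani et al., 2019). Chen et al. (2026) treat a constant Hessian error, and Semenov et al. (2025) treat an error that depends on the gradient norm.

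**Lazy Hessians.** Zhang et al. (2026, Lemma 4.6) show that a weighted sum of dilations of a convex function has its Hessian controlled by the Hessian at the center of dilation. Our averaged function (5) uses this idea. Lemma 4 extends their bound on the largest eigenvalue to a decay bound on all eigenvalues, and we apply it recursively.

### 3.2 Methods that learn curvature

**Quasi-Newton updates.** Algorithm 1 uses a damped SR1 update (Conn et al., 1991). It treats nonconvexity by the "convex until proven guilty" principle of Carmon et al. (2017).

**Matrix games.** Karmarkar et al. (2026) solve bilinear games with $\widetilde O(\varepsilon^{-2/3})$ matrix-vector products, which also gives $\widetilde O(\varepsilon^{-1/3})$ for zero-residual least squares on the simplex. We use two ideas from their work: a matrix with bounded entries is nearly of low rank in entropic local norms, and a failed step can be charged to learning that matrix. In our problem the matrix varies with the point.

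### 3.3 Localization methods

The $k^{-3}$ methods for Euclidean smoothness cited above move a stable center through nested convex sets. We also use nested sets, with a center that combines entropy minimization and the center of gravity (Levin, 1965). Its analysis uses the argument of Maurey (1991). The outer loops are contracting-point steps (Doikov and Nesterov, 2023) inside a level method (Lan, 2015).

## 4 Entropic regularization

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|H\|_{\max}=\max_{ij}|H_{ij}|$ for the operator norm from $\ell_1$ to $\ell_\infty$. An oracle call returns $f(x)$ and $\nabla f(x)$. All other computations are exact and are not counted. The symbol $\widetilde O$ hides powers of the logarithms of $n$ and of the ratios in the bound. The letters $c,C$ denote positive absolute constants.

Let $C_n$ be the probability simplex, $n\ge2$. For $x,y\in C_n$ put
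$$\rho(x)=\ln n+\sum_i x^{(i)}\ln x^{(i)}\in[0,\ln n],\qquad \delta(x,y)=\sum_i\frac{(x^{(i)}-y^{(i)})^2}{x^{(i)}+y^{(i)}},$$
with $0/0=0$. The Bregman divergence $V(x,y)=\rho(y)-\rho(x)-\langle\nabla\rho(x),y-x\rangle$ is jointly convex. We use
$$\begin{gathered}V(x,y)\ge\tfrac12\|x-y\|_1^2,\qquad 2V(x,y)\ge\delta(x,y)\ge\|\sqrt x-\sqrt y\|^2,\\ \rho(x)+\rho(y)-2\rho\big(\tfrac{x+y}2\big)\ge\tfrac12\delta(x,y).\end{gathered}\tag{2}$$
The first inequality is Pinsker's. The others hold coordinatewise, by $(s\ln s)''=1/s$ and $(1+t)\ln(1+t)+(1-t)\ln(1-t)\ge t^2$.

**Assumption 1.** The function $f$ is twice differentiable, and there are known $L_1,L_2>0$ such that for all $x,y\in\mathbb R^n$
$$\|\nabla^2f(x)\|_{\max}\le L_1,\qquad\|\nabla^2f(x)-\nabla^2f(y)\|_{\max}\le L_2\|x-y\|_1 .$$

**Assumption 2** (convex case only)**.** The function $f$ is convex on $\mathbb R^n$, and $X$ is a known nonempty closed convex subset of $C_n$. We denote a minimizer over $X$ by $x_*$ and put $f_*=f(x_*)$.

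The unit $\ell_1$ ball is covered as well, since it is the image of $C_{2n}$ under $\Pi=[I,-I]$ and composition with $\Pi$ preserves $L_1$ and $L_2$.

**Example.** Let $f(x)=\frac1N\sum_{i=1}^N\varphi_i(\langle a_i,x\rangle)$ with $\|a_i\|_\infty\le1$. Then Assumption 1 holds with $L_1=\max_i\sup|\varphi_i''|$ and $L_2=\max_i\sup|\varphi_i'''|$. For logistic regression and sigmoid least squares with binary labels these are absolute constants, while the Euclidean smoothness constant can be of order $n$.

The gain has a simple source. For a positive $w\in C_n$, put $W=\operatorname{diag}(w)$ and $H^w=W^{1/2}HW^{1/2}$. Then
$$\operatorname{tr}H^w\le\|H\|_{\max},\qquad\|H^w\|_F\le\|H\|_{\max},\qquad\|W^{1/2}v\|_1\le\|v\|.\tag{3}$$
So in the local norm of the entropy at $w$, a convex Hessian has at most $k$ eigenvalues above $L_1/k$. Learning them should cost $k$ gradients, and an accelerated method should then need $\sqrt{L_1/(k\varepsilon)}$ steps. The two costs balance at $k=(L_1/\varepsilon)^{1/3}$.

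Two things obstruct this plan: the local norm changes along the trajectory, and so does the Hessian. The first is handled by a version of the Rademacher–Menshov inequality, which provides one weight for a whole trajectory.

**Lemma 1.** Let $z_0,\dots,z_{m-1}\in C_n$ and $\Phi_0\le\dots\le\Phi_{m-1}\le\Phi_0+G$. If $\delta(z_s,z_t)\le\Phi_t-\Phi_s$ for all $s<t$, then
$$\sum_i\max_t z_t^{(i)}\le\big(1+\lceil\log_2m\rceil\sqrt G\big)^2.$$

### 4.1 Proposed algorithms

**Nonconvex problems.** The outer loop takes steps in a small $\ell_1$ ball, on which $f$ is nearly quadratic. Each step either decreases $f$ sufficiently or makes the gradient small. It is computed by Algorithm 1, whose input is $q(z)=\langle g,z\rangle+\frac12\langle Hz,z\rangle$ on $C_n$. Here $g$ is known, $H$ is symmetric and accessible through products, and $\|H\|_{\max}\le\kappa$ with $\kappa\ge1$.

Put $h=q+2\rho$. The algorithm maintains a matrix $M\succeq0$, a finite set $Y\subset C_n$ and a weight $\mu\ge1$. They define the *model*
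$$\ell(z)=\max_{y\in Y}\ell_y(z)+\mu\rho(z),\qquad \ell_y(z)=h(y)+\langle\nabla h(y),z-y\rangle+\tfrac12\langle M(z-y),z-y\rangle .$$
Its minimum over $C_n$ is denoted by $\ell_*$, and its minimizer has positive coordinates. Let $b\ge6$ be the least integer with
$$b^3>48\kappa\,\Omega_1,\qquad\Omega_1=\big(1+2\lceil\log_22b\rceil\sqrt{1+\ln n}\big)^2 .$$

> **Algorithm 1: entropic SR1**
>
> Start with $M=0$, $Y=\{\mathbf 1/n\}$, $\mu=2^{\lceil\log_2\kappa\rceil}$, and $x=\arg\min\ell$.
>
> For $\mu=2^{\lceil\log_2\kappa\rceil},\dots,2,1$, repeat while $h(x)+\mu\rho(x)-\ell_*>1/(8\kappa)$:
> 1. Let $z=\arg\min\ell$. Add $y=x+(z-x)/b$ to $Y$. Let $z^+$ be the new $\arg\min\ell$.
> 2. Put $d=z^+-z$ and $r=(H-M)d$.
> 3. If $\langle r,d\rangle\le b^2\mu V(z,z^+)$, *move*: $x\leftarrow x+(z^+-x)/b$. Otherwise *update*: $M\leftarrow M+rr^\top/(2\langle r,d\rangle)$.
>
> Return $x$.
>
> *Safeguard.* Multiply $H$ by $\mathbf 1/n$, by the initial $x$, and by every $z$ and $z^+$. After each update, multiply it by the $e_i$ with the largest $M_{ii}$. Before returning $x$, multiply it by the $e_i$ with the smallest $\partial_iq(x)$. If the span $\mathcal S$ of these vectors ever contains $v\ne0$ with $\langle Hv,v\rangle\le-\|v\|_1^2$, return $v$ instead.

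**Convex problems.** Here the curvature must be reused over distances on which the Hessian changes substantially. Fix an integer $D\ge1$ and put
$$\begin{gathered}A=1+\frac{2L_1}\varepsilon,\qquad Q=2+\frac{2L_2}\varepsilon,\qquad b=\Big\lceil\max\big\{A^{\frac1{3D}},Q^{\frac2{7D-1}}\big\}\Big\rceil,\qquad B=b^D,\\ J=1+\lceil\log_8Q\rceil,\qquad R=2^{D+1}\sqrt A,\qquad\Gamma=2R+\sqrt{2\pi}.\end{gathered}$$
Let $T$ be the least positive integer with
$$T\ge10^{10}\,48^DB\,\Omega,\qquad\Omega=13+3\big(1+\lceil\log_2T\rceil\sqrt{2\ln(n\Gamma)}\big)^2 .$$

The *state* consists of a compact convex set $K\subseteq X$ and a matrix $U\in\mathbb R^{m\times n}$. The rows of $U$ are normalized gradient differences, and $U^\top U$ serves as the Hessian approximation. For $y\in\mathbb R^m$ let
$$E(y)=\min_{z\in K}\Psi(z,y),\qquad\Psi(z,y)=T\rho(z)+\tfrac12\|y-Uz\|^2,$$
and let $z(y)$ be the minimizer. Let $\pi$ be the probability measure with density $e^{-E}/Z$, where $Z=\int e^{-E}$. For $m=0$, integration means evaluation at the single point of $\mathbb R^0$. The *center* and the *trust region* are
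$$\bar z=\mathbb E_\pi z(y),\qquad\mathcal T=\{z\in K:\ 2T\delta(z,\bar z)+\|U(z-\bar z)\|^2\le12\}.\tag{4}$$

The recursive procedure below receives a convex $\phi$ and an *anchor* $a\in X$ with $\phi(a)=1$. It looks for a point of $X$ with $\phi\le1/2$. It works with
$$F(z)=\sum_{i=1}^Jp_i\,\phi(z_{[i]}),\qquad z_{[i]}=z+2^{-i-1}(a-z),\qquad p_i=\frac{8^{-i}}{\sum_{l=1}^J8^{-l}},\tag{5}$$
and $\psi=F-1/4$. To *probe* $z$ means to compute $F(z)$ and $\nabla F(z)$, and to return from the current call with $z_{[i]}$ if $\phi(z_{[i]})\le1/2$ for some $i$.

> **Algorithm 2: $\mathrm{Solve}(\phi,a,j)$**
>
> All calls share the state $(K,U)$. If $K$ becomes empty, the whole recursion aborts.
>
> If $j<D$, set $x=a$ and repeat:
> 1. Probe $x$. Define $\phi'(z)=1+4b\,[F(x+(z-x)/b)-F(x)]$.
> 2. Compute $z=\mathrm{Solve}(\phi',x,j+1)$ and set $x\leftarrow x+(z-x)/b$.
>
> If $j=D$, repeat the following *round*:
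> 1. Compute (4), set $z=\bar z$, and probe $z$.
> 2. Let $z'$ minimize $l(v)=\psi(z)+\langle\nabla F(z),v-z\rangle$ over $\mathcal T$. If $l(z')>0$, *cut*: set $K\leftarrow K\cap\{l\le0\}$ and end the round.
> 3. Probe $z'$. If $\psi(z')\le\psi(z)/2$, set $z\leftarrow z'$ and go to step 2.
> 4. Put $d=z'-z$ and $g=\nabla F(z')-\nabla F(z)$. Append the row $u=g/\sqrt{\psi(z)\langle g,d\rangle}$ to $U$ and end the round.

The analysis counts cuts and rows separately. Each cut reduces $Z$ by a constant factor. The averaging (5) forces all rows to lie near one subspace of dimension $O(B)$, although the Hessian varies, and a determinant argument then bounds their number. Full proofs are in Appendices A and B.

**Theorem 1 (Nonconvex case).** Let Assumption 1 hold, $X=\mathbb R^n$, and $f(x_0)-\inf f\le\Delta$. A deterministic method finds $x$ with $\|\nabla f(x)\|_\infty\le\varepsilon$ in
$$\widetilde O\bigg(\Big(1+\frac{\Delta\sqrt{L_2}}{\varepsilon^{3/2}}\Big)\Big(1+\frac{L_1}{\sqrt{L_2\varepsilon}}\Big)^{1/3}\bigg)$$
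oracle calls. For small $\varepsilon$ this is $\widetilde O(\Delta(L_1L_2)^{1/3}\varepsilon^{-5/3})$.

**Theorem 2 (Convex case).** Let Assumptions 1 and 2 hold. For every integer $D\ge1$, a deterministic method finds $x\in X$ with $f(x)-f_*\le\varepsilon$ in at most
$$(C\ln Q)^{D+1}\ln^6(nAQ)\Big(A^{1/3}+Q^{\frac{2D}{7D-1}}\Big)$$
oracle calls, all at points of $X$.

Already $D=1$ gives the rate $\widetilde O((L_1+L_2)/k^3)$. The choice $D=\lceil\sqrt{\ln Q}\rceil$ gives $Q^{o(1)}\,\widetilde O(A^{1/3}+Q^{2/7})$ calls.

**Theorem 3 (Lower bounds).** Consider any deterministic method, with its output counted as a query.

1. Fix $L_1,L_2,\Delta$. For small $\varepsilon$ and $n\ge\operatorname{poly}(1/\varepsilon)$, the method needs $c\,\Delta(L_1L_2)^{1/3}\varepsilon^{-5/3}$ calls on some instance of Theorem 1.
2. For $k\ge2$ and $n\ge4k$, there is an instance of Theorem 2 with $X=C_n$ on which its error after $k$ calls is at least
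$$c\bigg(\frac{L_1}{k^3}+\min\Big\{\frac{L_1}{k^2\ln k},\ \frac{L_2}{k^{7/2}\ln^2k}\Big\}\bigg).$$
The second term is a lower bound even if the oracle also returns $\nabla^2f$.

Combine Theorems 2 and 3 with the method of Nesterov (2005). The deterministic first-order complexity on a high-dimensional simplex is then
$$(L_1/\varepsilon)^{1/3}+\min\big\{(L_1/\varepsilon)^{1/2},(L_2/\varepsilon)^{2/7}\big\},$$
up to factors $(L_1/\varepsilon)^{o(1)}$ and $\operatorname{polylog}n$. Whenever the second term dominates, exact Hessians save at most these factors.

## 5 Conclusion

In the entropic geometry, Hessian approximations learned from gradients improve the global rates for both nonconvex and convex problems. The resulting exponents of $\varepsilon$ are optimal for deterministic methods.

These results concern oracle complexity. The constants are large, the center (4) requires integrating a log-concave density, and we make no claim about running time. Three questions remain open: whether the subpolynomial loss in the $L_2$ term can be removed, whether randomization helps, and whether the rates can be attained with cheap iterations.

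## References

- Y. Arjevani, O. Shamir, R. Shiff (2019). Oracle complexity of second-order methods for smooth convex optimization. *Math. Program.* 178.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford (2017). "Convex until proven guilty": dimension-free acceleration of gradient descent on non-convex functions. *ICML*.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford (2021). Lower bounds for finding stationary points II. *Math. Program.* 185.
- L. Chen, C. Liu, L. Luo, J. Lui, J. Zhang (2026). Optimal convex optimization with inexact second-order oracles. arXiv:2607.24520.
- A. Conn, N. Gould, Ph. Toint (1991). Convergence of quasi-Newton matrices generated by the symmetric rank one update. *Math. Program.* 50.
- J. P. Contreras, C. Guzmán, D. Martínez-Rubio (2024). Non-Euclidean high-order smooth convex optimization. arXiv:2411.08987.
- N. Doikov, Yu. Nesterov (2023). Affine-invariant contracting-point methods for convex optimization. *Math. Program.* 198.
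- C. Guzmán, A. Nemirovski (2015). On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity* 31.
- R. Jiang, A. Mokhtari (2023). Accelerated quasi-Newton proximal extragradient. *NeurIPS*.
- R. Jiang, A. Mokhtari, F. Patitucci (2025). Improved complexity for smooth nonconvex optimization. *STOC*.
- I. Karmarkar, L. O'Carroll, A. Sidford (2026). Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347.
- G. Lan (2015). Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Math. Program.* 149.
- A. Levin (1965). On an algorithm for the minimization of convex functions. *Soviet Math. Dokl.* 6.
- H. Li, Z. Lin (2023). Restarted nonconvex accelerated gradient descent. *JMLR* 24.
- T. Loginov et al. (2026). The complexity of convex optimization with mismatched geometry. arXiv:2609.32910.
- L. Lovász, S. Vempala (2007). The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms* 30.
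- D. Martínez-Rubio, B. Bullins, C. Guzmán, M. Molina (2026). Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880.
- B. Maurey (1991). Some deviation inequalities. *Geom. Funct. Anal.* 1.
- R. Monteiro, B. Svaiter (2013). An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.* 23.
- A. Nemirovski, D. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Yu. Nesterov (2005). Smooth minimization of non-smooth functions. *Math. Program.* 103.
- Y. Ouyang (2026). An $O(1/T^3)$ algorithm for minimizing convex quadratic functions over the $L_1$ ball. arXiv:2609.10314.
- A. Semenov, M. Jaggi, N. Doikov (2025). Gradient-normalized smoothness for optimization with approximate Hessians. arXiv:2506.13710.
- A. Shestakov, N. Bashirov, A. Semenov, A. Gasnikov, M. Takáč, A. Beznosikov, D. Kamzolov (2025). Adaptive regularized Newton method with inexact Hessian. arXiv:2512.08775.
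- X. Zhang, L. Chen, C. Liu, J. Zhang (2026). Near-optimal convex optimization with lazy second-order oracles. arXiv:2610.03222.
- D. Zhou (2026). Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438.

## A Missing proofs

**Proof of Lemma 1.** By the binary expansion of $t$, the vector $\sqrt{z_t}-\sqrt{z_0}$ is a sum of increments $\sqrt{z_{(j+1)2^l}}-\sqrt{z_{j2^l}}$, at most one for each level $0\le l<\lceil\log_2m\rceil$. By (2) and telescoping, the squared norms of the increments of one level sum to at most $G$. So the coordinatewise maximum of their absolute values has norm at most $\sqrt G$. The triangle inequality gives $\|\max_t\sqrt{z_t}\|\le1+\lceil\log_2m\rceil\sqrt G$. ∎

### A.1 Nonconvex case

**Lemma 2.** Algorithm 1 uses $\widetilde O(\kappa^{1/3})$ products with $H$. It returns either $v\ne0$ with $\langle Hv,v\rangle\le-\|v\|_1^2$, or $x\in C_n$ with
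$$\max_{z\in C_n}\langle\nabla q(x),x-z\rangle\le3\ln n+1.$$

*Proof.* Every product the algorithm needs is a linear combination of those listed in the safeguard. Consider the run while the safeguard has not fired and at most $b$ updates have been made. Then $\langle Hv,v\rangle\ge-\|v\|_1^2$ on $\mathcal S$.

*The model is a lower bound on $\mathcal S$.* Let $d_j,r_j$ be the vectors of the $j$-th update and $M_j$ the resulting matrix. Put $\gamma_j=\langle r_j,d_j\rangle$. By (2), $\gamma_j>\frac{b^2}2\|d_j\|_1^2$. For any $v$ and $a=\langle r_j,v\rangle/(2\gamma_j)$, direct expansion gives
$$\langle(H-M_j)v,v\rangle=\langle(H-M_{j-1})(v-ad_j),v-ad_j\rangle+\gamma_ja^2 .$$
Iterating, we find $e=\sum_ja_jd_j$ with
$$\langle(H-M)v,v\rangle=\langle H(v-e),v-e\rangle+\sum_j\gamma_ja_j^2 .$$
By Cauchy–Schwarz, $\sum_j\gamma_ja_j^2\ge\frac b2\|e\|_1^2\ge2\|e\|_1^2$. Hence for $v\in\mathcal S$
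$$\langle(H-M)v,v\rangle\ge-\|v-e\|_1^2+2\|e\|_1^2\ge-2\|v\|_1^2 .$$
Applied to the basis vector chosen after an update, this gives $\max_iM_{ii}\le\kappa+2\le3\kappa$. Together with (2), it also gives
$$h(v)-\ell_y(v)=\tfrac12\langle(H-M)(v-y),v-y\rangle+2V(y,v)\ge0\tag{6}$$
for $v\in\mathcal S\cap C_n$ and $y\in Y$.

*Moves.* A *stage* is the part of the run with a fixed $\mu$. Put $h_\mu=h+\mu\rho$ and call $h_\mu(x)-\ell_*$ the *gap*. The initial gap is at most $2\kappa+2\ln n$. Passing from $2\mu$ to $\mu$ increases the gap by at most $\mu\ln n$. So every stage starts with gap at most $2\mu(1+\ln n)$.

Within a stage the model only increases. If $z,z'$ minimize an earlier and a later model, with values $\ell_*,\ell_*'$, optimality of $z$ gives
$$\mu V(z,z')\le\ell_*'-\ell_*.\tag{7}$$
Consider a move from $x$ to $x^+$. Put $\theta=1/b$ and let $\ell_*^+$ be the model value at $z^+$. We have $x^+-y=\theta d$, and $V(y,x^+)\le\theta V(z,z^+)$ by joint convexity. The test in step 3, the bound $\theta\le1/6$ and (7) yield
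$$h(x^+)-\ell_y(x^+)\le(\mu/2+2\theta)V(z,z^+)\le(1-\theta)(\ell_*^+-\ell_*).$$
By convexity and (6),
$$(\ell_y+\mu\rho)(x^+)\le(1-\theta)h_\mu(x)+\theta\ell_*^+ .$$
Adding the two inequalities gives $h_\mu(x^+)-\ell_*^+\le(1-\theta)(h_\mu(x)-\ell_*)$. Updates do not increase the gap. Thus each stage has $\widetilde O(b)$ moves.

*Updates.* Fix a stage. By (6) at its starting point, $\ell_*$ increases by at most $2\mu(1+\ln n)$ during the stage. Let $w$ be the coordinatewise maximum of the points $z,z^+$ of its updates. There are at most $2b$ such points. By (2), (7) and Lemma 1 with $\Phi=2\ell_*/\mu$, we have $\|w\|_1\le\Omega_1$.

For each update, $\sum_i(d^{(i)})^2/w^{(i)}\le2\delta(z,z^+)\le4V(z,z^+)$. By Cauchy–Schwarz, the update increases $\sum_iw^{(i)}M_{ii}$ by
$$\frac{\sum_iw^{(i)}(r^{(i)})^2}{2\langle r,d\rangle}\ge\frac{\langle r,d\rangle}{8V(z,z^+)}\ge\frac{b^2\mu}8 .$$
This sum lies in $[0,3\kappa\Omega_1]$, so the stage has at most $24\kappa\Omega_1/(b^2\mu)$ updates. The total over all stages is at most $48\kappa\Omega_1/b^2<b$. Hence a $b$-th update cannot be completed without the safeguard firing, and the run uses $\widetilde O(b)=\widetilde O(\kappa^{1/3})$ products.

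*Output.* Suppose $x$ is returned. Let $e_i$ be the last vertex multiplied and $G=\langle\nabla q(x),x-e_i\rangle$, which is the maximum in the statement. Put $s=1/(4\kappa)$ and $x'=x+s(e_i-x)\in\mathcal S$. At the end $\mu=1$ and $h_1=q+3\rho$, so (6) gives
$$h_1(x)-\frac1{8\kappa}\le\ell_*\le h_1(x')\le h_1(x)-sG+2\kappa s^2+3s\ln n .$$
Therefore $G\le3\ln n+1$. ∎

**Proof of Theorem 1.** Put $G=3\ln(2n)+1$, $r=\sqrt{\varepsilon/((G+2)L_2)}$ and $\nu=L_2r^3$. We describe one step from the current point $x$.

*Products from gradients.* Orthonormalize the requested vectors as they arrive, obtaining $v_1,v_2,\dots$. With $t=r/(6n^2)$, compute
$$y_j=\frac{\nabla f(x+tv_j)-\nabla f(x)}t,\qquad\text{so that}\qquad\|y_j-\nabla^2f(x)v_j\|\le\tfrac12n^{3/2}L_2t .$$
Define $\hat Hv_j$ to be $y_j$ with its component along each $v_l$, $l<j$, replaced by $\langle\hat Hv_l,v_j\rangle$. On the orthogonal complement of all the $v_j$, let the quadratic form of $\hat H$ equal that of $\nabla^2f(x)$. This defines a symmetric matrix for which all the answers are exact, and
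$$\|\hat H-\nabla^2f(x)\|_{\max}\le\|\hat H-\nabla^2f(x)\|_F\le n^2L_2t=L_2r/6 .$$

*The step.* Let $m(d)=\langle\nabla f(x),d\rangle+\frac12\langle\hat Hd,d\rangle$. For $\|d\|_1\le r$, Taylor's formula gives
$$f(x+d)\le f(x)+m(d)+\nu/4,\qquad\|\nabla f(x+d)-\nabla m(d)\|_\infty\le L_2r^2.\tag{8}$$
Run Algorithm 1 on $q(z)=m(r\Pi z)/\nu$ over $C_{2n}$, with $\kappa=1+L_1/(L_2r)$.

If it returns a direction $v$, put $d=r\Pi v/\|v\|_1$. Then $\langle\hat Hd,d\rangle\le-\nu$, so $\min\{m(d),m(-d)\}\le-\nu/2$.

If it returns a point $z$, put $d=r\Pi z$. Lemma 2 gives
$$\langle\nabla m(d),d\rangle+r\|\nabla m(d)\|_\infty\le G\nu .$$
If $r\|\nabla m(d)\|_\infty\le(G+1)\nu$, then $\|\nabla f(x+d)\|_\infty\le\varepsilon$ by (8). Otherwise
$$\tfrac32m(d)+\tfrac12m(-d)=\langle\nabla m(d),d\rangle\le-\nu,$$
and again $\min\{m(d),m(-d)\}\le-\nu/2$.

We query $x\pm d$ and stop if a gradient is small enough. If not, we move to the better point, which decreases $f$ by at least $\nu/4$ by (8). There are at most $1+4\Delta/\nu$ steps, each with $\widetilde O(\kappa^{1/3})$ calls. ∎

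### A.2 Convex case

We use two classical facts.

- **Prékopa–Leindler.** If nonnegative integrable functions on $\mathbb R^m$ satisfy $g(\frac{y+y'}2)^2\ge g_1(y)g_2(y')$ for all $y,y'$, then $(\int g)^2\ge\int g_1\int g_2$.
- **Grünbaum's inequality** (Lovász and Vempala, 2007). Under a log-concave density, every half-space containing the mean has probability at least $1/e$.

For a state with $K\ne\emptyset$ and $m$ rows, define the potential $\Phi=m\ln\Gamma-\ln Z$.

**Lemma 3.** Let $(K,U)$ and $(K',U')$ be states such that $\emptyset\ne K'\subseteq K$, the matrix $U'$ is $U$ with zero or more rows appended, and all rows satisfy $\|u\|_\infty\le R$. Then:

1. $\frac T2\delta(\bar z,\bar z')\le\Phi'-\Phi$.
2. If $U'=U$ and $K'\cap\mathcal T=\emptyset$, then $\Phi'\ge\Phi+0.06$.
3. If $m\le T$, then $0\le\Phi\le T\ln(n\Gamma)$.

*Proof.* The function $E$ is convex and grows quadratically, and $z(y)$ is continuous. Write $\omega=(z,y)$, $\bar y=\mathbb E_\pi y$ and $\bar\omega=(\bar z,\bar y)$. Put
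$$\mathsf c(\omega,\omega')=\tfrac T2\delta(z,z')+\tfrac14\|y-y'-U(z-z')\|^2 .$$
By (2), $\Psi(\omega)+\Psi(\omega')-2\Psi(\frac{\omega+\omega'}2)\ge\mathsf c(\omega,\omega')$.

Fix any $\hat\omega\in C_n\times\mathbb R^m$. The function $\mathsf c$ has an affine minorant that is exact at $(\bar\omega,\hat\omega)$. Indeed, $\frac{(s-t)^2}{s+t}\ge2\xi(s-t)-\xi^2(s+t)$, with equality at $\xi=\frac{s-t}{s+t}$. Write the minorant as $\alpha(\omega)+\beta(\omega')$, with $\alpha(\bar\omega)=0$ and $\beta(\hat\omega)=\mathsf c(\bar\omega,\hat\omega)$.

Let $E_\beta(y)=\min_{z\in K}(\Psi-\beta)(z,y)$. Then for all $y,y'$
$$E(y)-\alpha(z(y),y)+E_\beta(y')\ge2E\big(\tfrac{y+y'}2\big).$$
Prékopa–Leindler gives $Z\,\mathbb E_\pi e^{\alpha(z(y),y)}\int e^{-E_\beta}\le Z^2$. The expectation is at least $1$ by Jensen's inequality. Thus
$$\int e^{-E_\beta}\le Z.\tag{9}$$

*Part 1.* Write the variable of the later state as $(y,s)$ with $s\in\mathbb R^{m'-m}$. Take $\hat\omega=\mathbb E_{\pi'}(z'(y,s),y)$, whose first component is $\bar z'$. Since $|\langle u,z\rangle|\le R$ on $C_n$,
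$$E'(y,s)-\beta(z'(y,s),y)\ge E_\beta(y)+\tfrac12\sum_l(|s^{(l)}|-R)_+^2 .$$
Exponentiate and integrate, using $\int_{\mathbb R}e^{-(|t|-R)_+^2/2}dt=\Gamma$. Jensen's inequality and (9) give $Z'e^{\beta(\hat\omega)}\le Z\,\Gamma^{m'-m}$. This says $\mathsf c(\bar\omega,\hat\omega)\le\Phi'-\Phi$, which proves the claim.

*Part 2.* Let $G=\{y:E'(y)\le E(y)+1\}$ and suppose $\pi(G)\ge0.9$. Consider the probability densities $\chi$ with respect to $\pi$ that satisfy $0\le\chi\le4\cdot\mathbf 1_G$. Their means form a nonempty convex set.

Every open half-space whose boundary passes through $\bar y$ meets $G$ in a set of probability at least $1/e-0.1>1/4$. So each such half-space contains one of these means. By separation, some $\chi$ has mean exactly $\bar y$.

Put $\hat z=\int z'(y)\chi\,d\pi\in K'$ and $\hat\omega=(\hat z,\bar y)$. On $G$ we have $\beta(z'(y),y)-E(y)\le1-E_\beta(y)$. By Jensen's inequality and (9),
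$$e^{\mathsf c(\bar\omega,\hat\omega)}\le\frac4Z\int_Ge^{\beta(z'(y),y)-E(y)}dy\le4e<e^3 .$$
Hence $\hat z\in\mathcal T$, a contradiction. So $\pi(G)<0.9$. Since $E'\ge E$, we obtain $Z'/Z\le1-0.1(1-1/e)\le e^{-0.06}$.

*Part 3.* The lower bound follows from part 1, applied to $K$ with no rows. For the upper bound, fix $z\in K$. Then $E(y)\le T\ln n+\frac12\|y-Uz\|^2$, so $Z\ge n^{-T}$. ∎

The next lemma shows that the averaged function gains curvature in only a few directions.

**Lemma 4.** Let $\phi$ be convex on $\mathbb R^n$ with $\phi(a)=1$, $a\in C_n$. Let its Hessian be $Q'$-Lipschitz in the sense of Assumption 1, with $0<Q'\le Q$. Suppose $z\in C_n$ and $\phi(z_{[i]})>1/2$ for all $i$. Then for every positive $w\in C_n$ and every orthogonal projector $P$ of rank $k\ge1$,
$$\operatorname{tr}\Big(P\big(\nabla^2F(z)-11\nabla^2\phi(a)\big)^w\Big)\le300\,F(z)^{1/3}(Q'k)^{2/3}.$$

*Proof.* Put $t(x)=\operatorname{tr}(P\nabla^2\phi(x)^w)\ge0$. By (3), $|t(x)-t(x')|\le\sqrt k\,Q'\|x-x'\|_1$.

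Let $v=W^{1/2}P\xi$ with $\xi$ standard Gaussian. Then $\mathbb E\|v\|_1\le\sqrt k$. Gaussian integration by parts gives $\frac d{ds}\mathbb E\phi(x+\sqrt s\,v)=\frac12\mathbb E\,t(x+\sqrt s\,v)$. Integrating over $s\in[0,\sigma^2]$, we get
$$\big|\mathbb E\phi(x+\sigma v)-\phi(x)-\tfrac{\sigma^2}2t(x)\big|\le\tfrac13Q'k\sigma^3.\tag{10}$$

For $i<J$ we have $z_{[i]}=(1-\beta)z_{[i+1]}+\beta a$ with $2^{-i-2}\le\beta\le1/2$. By convexity,
$$\phi(z_{[i]}+\beta\sigma v)\le(1-\beta)\phi(z_{[i+1]})+\beta\phi(a+\sigma v).$$
Since all the values $\phi(z_{[l]})$ exceed $1/2$,
$$(1-\beta)\phi(z_{[i+1]})+\beta-\phi(z_{[i]})\le\phi(z_{[i+1]})\le8F(z)/p_i=:G_i .$$
Take expectations and apply (10) on both sides:
$$\tfrac12\beta^2\sigma^2t(z_{[i]})\le G_i+\tfrac12\beta\sigma^2t(a)+\tfrac23\beta Q'k\sigma^3 .$$
The choice $\sigma^3=G_i/(\beta Q'k)$ gives
$$t(z_{[i]})\le2^{i+2}t(a)+\tfrac{10}3\,2^{4(i+2)/3}G_i^{1/3}(Q'k)^{2/3}.$$

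For the last point we use $p_J\le1/Q$:
$$p_Jt(z_{[J]})\le p_Jt(a)+2p_JQ'\sqrt k\le p_Jt(a)+3F(z)^{1/3}(Q'k)^{2/3}.$$
Finally, $\nabla^2F(z)\preceq\sum_ip_i\nabla^2\phi(z_{[i]})$ and $p_i\le8^{1-i}$. The claim follows from
$$\sum_{i\ge1}8^{1-i}2^{i+2}<11,\qquad\frac{20}3\sum_{i\ge1}4^{1-i}2^{4(i+2)/3}<290.\qquad∎$$

Now consider a run of $\mathrm{Solve}(\phi,a,0)$ that starts with $K=X$ and no rows. Assume that $\phi$ is convex and satisfies Assumption 1 with constants $A$ and $Q$. We record its basic properties.

- **Constants.** At depth $j$, both $\phi$ and $F$ satisfy Assumption 1 with constants $4^jA$ and $Q_j=(4/b^2)^jQ$. Since $b\ge2$, we have $Q_j\le Q$.
- **Children.** A probe that does not return has $F>1/2$. Also $F(a)=1$, and each completed child decreases $F(x)$ by at least $1/(8b)$. So a call has at most $4b$ children, and their anchors satisfy $1/2<F(x)\le1$.
- **Rows.** In step 4 of a round, $\langle g,d\rangle\ge\psi(z')-l(z')>\psi(z)/2$. Write $g=\bar Hd$, where $\bar H\succeq0$ is the average of $\nabla^2F$ over $[z,z']$. Cauchy–Schwarz and $\psi(z)>1/4$ give
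$$\langle u,d\rangle^2>\tfrac12,\qquad uu^\top\preceq\bar H/\psi(z),\qquad\|u\|_\infty\le R.\tag{11}$$
- **Rounds.** In step 3, $\psi(z')\le\psi(z')-l(z')\le2\cdot4^DA$. Each return to step 2 halves $\psi$, which stays above $1/4$. So a round has $O(\ln R)$ probes.

**Lemma 5.** Such a run appends fewer than $T$ rows.

*Proof.* Suppose otherwise, and stop the run at its $T$-th row. Let $\bar z_t,z_t,z_t',d_t,u_t$ be the vectors associated with the $t$-th row. Put $\lambda=T/\Omega$ and $\tau=48^DB$, so that $\lambda\ge10^{10}\tau$.

*A common weight.* Let $\hat w$ be the coordinatewise maximum of $\mathbf 1/n$ and all $\bar z_t,z_t,z_t'$. By Lemma 3, Lemma 1 applies to the centers with $G=2\ln(n\Gamma)$. The inequality $(s-3s')_+\le(s-s')^2/(s+s')$ gives
$$\|(z_t-3\bar z_t)_+\|_1\le\delta(z_t,\bar z_t)\le6/T,$$
and the same holds for $z_t'$. Therefore
$$\|\hat w\|_1\le1+12+3\|\max_t\bar z_t\|_1\le\Omega .$$
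Set $w=\hat w/\|\hat w\|_1$.

*Each row increases a determinant.* Let $N_t=\lambda W^{-1}+\sum_{s<t}u_su_s^\top$. For $z\in\{z_t,z_t'\}$ we have $\langle W^{-1}(z-\bar z_t),z-\bar z_t\rangle\le2\Omega\,\delta(z,\bar z_t)$. By (4) and the triangle inequality,
$$\langle N_td_t,d_t\rangle\le48,\qquad\text{and so}\qquad\|d_t\|_1^2\le48/\lambda\le1/\tau.\tag{12}$$
With (11), this gives $\langle N_t^{-1}u_t,u_t\rangle>1/96$. Hence $\det N_{t+1}\ge e^{1/100}\det N_t$. Writing $\tilde u_t=W^{1/2}u_t$, we obtain
$$\frac T{100}\le\ln\det\Big(I+\frac1\lambda\sum_{t=1}^T\tilde u_t\tilde u_t^\top\Big).\tag{13}$$

*The anchor Hessians share a subspace.* Put $\tau_j=(48/b)^jB^2$, so that $\tau_D=\tau$. Let $S$ be spanned by two kinds of vectors:

- the eigenvectors of $\nabla^2\phi(a)^w$ at the root with eigenvalue above $\tau_0$;
- for every child created at a point $x$ by a call of depth $j$, the eigenvectors of that call's matrix $(\nabla^2F(x)-11\nabla^2\phi(a))^w$ with eigenvalue above $\tau_j$.

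By (3), the root contributes at most $A/B^2\le B$ dimensions. By Lemma 4, each child of a depth-$j$ call contributes at most $300^3Q_j^2/\tau_j^3$. There are at most $(4b)^{j+1}$ such children. Since $bQ^2\le B^7$,
$$\dim S\le B+4\cdot300^3\,\frac{bQ^2}{B^6}\sum_{j\ge0}\Big(\frac{64}{48^3}\Big)^j\le2\cdot10^8B .$$
A child's Hessian at its anchor is $\frac4b\nabla^2F(x)$, and $\frac4b(11\tau_j+\tau_j)=\tau_{j+1}$. By induction, every call of depth $j$ satisfies $\langle\nabla^2\phi(a)^wv,v\rangle\le\tau_j$ for all unit $v\perp S$.

*The rows are close to $S$.* We have $Q_D=4^DQ/B^2\le\tau^{3/2}$. Take a unit $v\perp S$. Combining (11), Lemma 4 with $k=1$, and (12), we get
$$\langle\tilde u_t,v\rangle^2\le\frac{11\tau+300F(z_t)^{1/3}\tau+Q_D\|d_t\|_1}{\psi(z_t)}\le1248\,\tau\le\frac\lambda{200}.$$
Here we used $\psi>1/4$ and $F^{1/3}\le4\psi$, both valid for $F>1/2$.

The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Apply this in (13) to the blocks $S$ and $S^\perp$. On $S$ use $\|\tilde u_t\|\le R$, and on $S^\perp$ use $\ln\det(I+N)\le\operatorname{tr}N$. This gives
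$$\frac T{100}\le\dim S\cdot\ln(1+\Omega R^2)+\frac T{200}.$$
Since $\Omega\ge6\ln\Gamma$, we have $\ln(1+\Omega R^2)\le2\Omega$. Thus $T\le8\cdot10^{10}B\,\Omega$, which contradicts the choice of $T$. ∎

**Proof of Theorem 2.** *Cost of one run.* By Lemmas 3 and 5, a run has fewer than $T$ rows and $O(T\ln(n\Gamma))$ cuts. Every round ends with a row, a cut or a return, and there are $O((4b)^D)$ calls in total. So the run makes $O(T\ln(n\Gamma)\ln R)$ probes. Each probe costs at most $J^{D+1}$ oracle calls. Moreover,
$$B\le2^D\big(A^{1/3}+Q^{2D/(7D-1)}\big),\qquad T\le C^DB\ln^3(nAQ).$$
Hence one run satisfies the bound of the theorem with $\ln^5$ in place of $\ln^6$.

*Meaning of an abort.* Suppose $\phi(x_*)\le0$ in some call. Convexity and $\phi(a)=1$ give $F(x_*)\le1/4$. Every child then satisfies
$$\phi'(x_*)\le1+4(F(x_*)-F(x))\le0 .$$
At depth $D$, every cut satisfies $l(x_*)\le\psi(x_*)\le0$. So if $\phi(x_*)\le0$ at the root, then $x_*$ stays in $K$ and the run does not abort.

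*Outer loop.* We maintain $a\in X$ and a lower bound $\underline f\le f_*$. To start, take any $x_0\in X$. Let $a$ minimize the linearization of $f$ at $x_0$ over $X$, and let $\underline f$ be the minimum value. Then $G=f(a)-\underline f\le2L_1$.

While $G>\varepsilon$, reset the state and run $\mathrm{Solve}(\phi,a,0)$ with $\phi=1+2(f-f(a))/G$. This function satisfies Assumption 1 with constants $A$ and $Q$. If the run returns $z$, then $f(z)\le f(a)-G/4$, and we set $a\leftarrow z$. If it aborts, then $f_*>f(a)-G/2$, and we set $\underline f\leftarrow f(a)-G/2$. In both cases the new $G$ is at most $3/4$ of the old one, so $O(1+\ln A)$ runs suffice. ∎

## B Lower bounds

We use the resisting oracle of Nemirovski and Yudin (1983). Call $\mathsf F(\xi_1,\xi_2,\dots)$ a *chain* if, whenever $\xi_j=0$ for all $j\ge t$, we have $\partial_j\mathsf F=0$ for all $j>t$. Substitute $\xi_j=\langle v_j,x\rangle$. Choose $v_t$ after the $t$-th query $x_t$, orthogonal to $x_1,\dots,x_t$ and to $v_1,\dots,v_{t-1}$. After the last query, choose the remaining vectors in the same way. Then $\xi_j=0$ at $x_t$ for all $j\ge t$, and the answer at $x_t$ depends only on $v_1,\dots,v_t$. All answers are therefore consistent with the final function. Extra coordinates can always be added as dummy variables.

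### B.1 Proof of Theorem 3, part 1

We start from a scalar chain of the type used by Carmon et al. (2021) and slow each link down with a block of coordinates. A block mechanism also underlies the Euclidean bound of Zhou (2026). The choice of the vectors $v_j$ is specific to the $\ell_1$ geometry.

Fix a $C^2$ function $p\ge0$ with bounded first and second derivatives such that $p(s)=s^2$ on $[-1,1]$, $p\ge1$ on $(-\infty,-1]$, and $p=0$ on $[2,\infty)$. Let $1\le m\le N$ and $N\ge2$. Put $\eta_0=1$. For $j\ge1$, put $\eta_j=\xi_j$ if $m$ divides $j$, and $\eta_j=\sqrt m\,\xi_j$ otherwise. With $s_i=\eta_{im}$, define
$$\mathsf F(\xi)=\frac m2\sum_{j=1}^{Nm}(\eta_{j-1}-\eta_j)^2-\sum_{i=1}^N\int_0^{s_i}p(s)\,ds .$$
This is a chain, and $\mathsf F(0)-\inf\mathsf F\le CN$.

*Embedding.* Split the coordinates of $x$ into $N$ groups of size $n_0=4Nm$, and support $v_j$ on group $\lceil j/m\rceil$. Each $v_j$ must satisfy at most $n_0/2$ orthogonality constraints. Choose it as a vertex of the intersection of the resulting subspace with $[-1,1]^{n_0}$. At least $n_0/2$ of its entries equal $\pm1$, so
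$$\|v_j\|_\infty\le1,\qquad\|v_j\|^2\ge n_0/2 .$$

Let $\mathsf f(x)$ be the resulting function. Each coordinate of $x$ enters at most $m+1$ of the squares, with a coefficient of size at most $2\sqrt m$. It enters at most one $s_i$, with a coefficient of size at most $1$. So $\mathsf f$ satisfies Assumption 1 with constants $Cm^3$ and $C$.

*The gradient is large.* At each of the first $(N-1)m$ queries, $s_0=1$ and $s_{N-1}=s_N=0$. Put $t_i=s_{i-1}-s_i$.

For $1\le i<N$, let $d$ be the vector in the span of the $v_j$ that changes each $\eta_j$ by $(1-|j-im|/m)_+$. It changes $\xi$ by a vector of squared norm at most $3$, so $\|d\|^2\le6/n_0$. It is supported on two groups, so $\|d\|_1\le\sqrt{12}$. Differentiating along $d$ gives
$$\langle\nabla\mathsf f,d\rangle=t_{i+1}-t_i-p(s_i).$$
Suppose $\|\nabla\mathsf f\|_\infty\le10^{-4}/4$. Then
$$t_{i+1}\ge t_i+p(s_i)-10^{-4}\qquad(1\le i<N).\tag{14}$$

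Let $i_0$ be the last index with $s_{i_0}\ge1/2$, so that $i_0\le N-2$. If $s_{i_0+1}\le1/4$, then $t_{i_0+1}\ge1/4$. Otherwise (14) gives $t_{i_0+2}\ge0.06$. In both cases $t_{i_1}\ge0.06$ for some $i_1\in(i_0,N]$.

For $i\ge i_1$ we have $s_i<1/2$, so (14) gives $t_{i+1}\ge t_i$ unless $|s_i|<0.01$. A sequence that decreases by at least $0.05$ per step visits this interval at most once. By induction, $t_i\ge0.06-10^{-4}$ for all $i_1\le i\le N$. This contradicts $t_N=0$.

*Scaling.* Apply the construction to the queries divided by $r$, and take $f(x)=4\cdot10^4\varepsilon r\,\mathsf f(x/r)$ with $x_0=0$ and
$$r=C\sqrt{\varepsilon/L_2},\qquad m=\big\lfloor c\,(L_1/\sqrt{L_2\varepsilon})^{1/3}\big\rfloor,\qquad N=\big\lfloor c\,\Delta\sqrt{L_2}\,\varepsilon^{-3/2}\big\rfloor .$$
For suitable constants and small $\varepsilon$, we have $2\le m\le N$ and $f$ satisfies the hypotheses of Theorem 1. Its gradient has $\ell_\infty$ norm above $\varepsilon$ at the first $(N-1)m$ queries. The dimension is $4N^2m$. ∎

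### B.2 Proof of Theorem 3, part 2

Both instances adapt known constructions (Nemirovski and Yudin, 1983; Guzmán and Nemirovski, 2015; Contreras et al., 2024). We include them because $L_1$ and $L_2$ must be controlled together. By composition with $\Pi$, it suffices to work on the unit $\ell_1$ ball in dimension at most $2k$. It also suffices to prove each term separately.

*First term.* Take the chain $\frac{L_1}8\sum_{j=1}^k(\xi_{j-1}-\xi_j)^2$ with $\xi_0=1/(2k)$ and orthonormal $v_j\in\mathbb R^{2k}$. The Hessian is constant and has spectral norm at most $L_1$. The function vanishes at $\xi_0\sum_jv_j$, whose $\ell_1$ norm is at most $1$. At each of the $k$ queries $\xi_k=0$, so the value is at least $L_1/(32k^3)$.

*Second term.* Put $\gamma=k^{-3/2}/4$ and $q=4+\lceil\ln k\rceil$. For $y\in\mathbb R^k$, define $S(y)$ as the unique solution of
$$\sum_ia_i^q=1,\qquad a_i=\big(1+(y^{(i)}-S)/\gamma\big)_+ .$$
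Its epigraph is the convex set $\{(y,S):\sum_ia_i^q\le1\}$, and $S\in C^3$ by the implicit function theorem. Also $\max_iy^{(i)}\le S(y)\le\max_iy^{(i)}+\gamma$. Locally, $S$ does not depend on coordinates that are at least $2\gamma$ below the maximum.

Differentiate along a direction $e$ with $\|e\|_\infty\le1$, and write $c_i=(e^{(i)}-S')/\gamma$ and $\sigma_l=\sum_ia_i^{q-l}$. Then
$$\sum_ia_i^{q-1}c_i=0,\qquad\frac{\sigma_1S''}\gamma=(q-1)\sum_ia_i^{q-2}c_i^2,$$
$$\frac{\sigma_1S'''}\gamma=(q-1)(q-2)\sum_ia_i^{q-3}c_i^3-\frac{3(q-1)S''}\gamma\sum_ia_i^{q-2}c_i .$$
By Hölder's inequality, $1\le\sigma_l\le k^{l/q}\le C$ for $l\le3$. Hence
$$|S'|\le1,\qquad|S''|\le Cq/\gamma,\qquad|S'''|\le Cq^2/\gamma^2 .$$
By polarization, mixed derivatives obey the same bounds up to constants.

Take $k$ rows of a Hadamard matrix of order $n'\in[k,2k)$. After the $t$-th query, choose $v_t$ among the unused rows and their negatives so as to maximize $\langle v_t,x_t\rangle$. Define
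$$f(x)=\alpha\,S\big((\langle v_i,x\rangle-2i\gamma)_{i\le k}\big),\qquad\alpha=c\min\{L_1\gamma/q,\ L_2\gamma^2/q^2\}.$$
Since $|\langle v_i,x\rangle|\le\|x\|_1$, this convex function satisfies Assumption 1. Near $x_t$ it depends only on $v_1,\dots,v_t$, so the answers are consistent even when they include Hessians.

Every query has $f(x_t)\ge-2k\gamma\alpha=-\alpha/(2\sqrt k)$. The point $-\sum_iv_i/(n'\sqrt k)$ has $\ell_1$ norm at most $1$ and value at most $-\alpha/\sqrt k$. The error is therefore at least $\alpha/(2\sqrt k)$, which is the second term. ∎
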